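\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Channel Bounds for Frozen Feature-Extractors\\ in Cross-Domain Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Ding and Ye reconstruct images from several domains with regularizers $\|h_i(g(x))\|_{2,1}$, where the feature-extractor $g$ is shared and only a linear adapter $h_i$ depends on the domain. We determine how accurate this design can be when $g$ has $w$ output channels and arbitrary size. In our model, convolutions are circular, each domain is described by a smooth strongly convex regularizer on patches of $s$ complex pixels, and the mask fully samples the patch-periodic images. Consider $I$ domains of $n$-pixel images, where $I\ge Cw$, $\log(2I)\le c\min\{w,n\}$, and the constants depend only on $s$. With $\lambda$-weakly convex regularizers, the optimal mean squared error of bi-level training has order $w^{-2/s}/(1+\lambda)$ in the worst case over domains and measurement distributions. If every Clarke stationary point must be accurate, the optimal order is $w^{-2/s}$, however nonconvex the regularizers are. In contrast, if no bound is placed on $\lambda$, then for each $\epsilon>0$ one five-channel extractor with a one-parameter adapter makes every local minimizer $\epsilon$-accurate, for all domains in the class.
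\end{abstract}

\section{Introduction}\label{sec:intro}

Learned regularizers recover images well from under-sampled measurements, but training one network for each anatomy or protocol takes more data than is usually available. Transfer learning (TL) responds by sharing most of the network. Chen, Ding and Ye \cite{CDY} brought this idea into variational reconstruction. They recover an image of domain $i$ from a Fourier measurement $y$ by solving
\begin{equation}\label{eq:lower}
\min_x\ \tfrac12\|Ax-y\|^2+\|h_i(g(x))\|_{2,1}.
\end{equation}
The feature-extractor $g$ is trained on source domains by bi-level optimization and then frozen. A new domain receives only a new adapter, which is a single convolutional layer. Their extractor has 16 output channels and transfers well in magnetic resonance experiments. They also prove subsequential convergence of their solver to Clarke stationary points of \eqref{eq:lower}.

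We ask how far this framework can be improved by a better extractor. We allow $g$ any depth, any receptive field and any amount of training data, and we fix only its number $w$ of output channels. For feed-forward networks with linear heads, such questions are answered by rank and counting arguments. These do not apply directly to \eqref{eq:lower}, because the input of $g$ is itself an unknown. The adapter can push the minimizer to carry an invisible label of the domain. The frozen extractor can then read the label and switch to the features of that domain.

How much this mechanism helps depends on how nonconvex the regularizer may be, and on which solutions of \eqref{eq:lower} must be accurate. We study it for circular convolutions and for domains given by smooth strongly convex regularizers on patches of $s$ pixels. We prove three results, with constants depending only on $s$.
\begin{enumerate}
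\item \emph{Lower bounds} (Theorem \ref{thm:lower}). Suppose the mask fully samples the patch-periodic images. For $I\ge Cw$ there are $I$ domains and a measurement distribution on which all $\lambda$-weakly convex regularizers of the form \eqref{eq:lower} have mean squared error at least $cw^{-2/s}/(1+\lambda)$. The worst squared error over Clarke stationary points is at least $cw^{-2/s}$, with no assumption on curvature. By comparison, $I\le w$ domains can always be served exactly.

\item \emph{Matching constructions} (Theorem \ref{thm:upper}). Let $w\ge C$. The second bound is attained by convex regularizers and an extractor that uses no source data. The first is attained for every $\lambda$, provided that $\log(2I)\le c\min\{w,n\}$, where $n$ is the number of pixels.

\item \emph{A universal extractor with five channels} (Theorem \ref{thm:five}). For each $\epsilon>0$ there is one extractor for which all local minimizers are $\epsilon$-accurate, for every domain in the class and every mask. Its adapter has one parameter, and all inaccurate stationary points are strict saddles. Its curvature grows as $\epsilon\to0$, as the first result requires.
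\end{enumerate}
These results concern attainable accuracy. We do not address the iteration bound of \cite{CDY}.

\paragraph{Paper organization}
Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} fixes the model. The lower bounds are proved in Section \ref{sec:lower} and the constructions in Section \ref{sec:constructions}. Section \ref{sec:conclusions} draws conclusions.

\paragraph{Notations}
Images lie in $\Cb^\Omega$, where $\Omega=(\Zb/N\Zb)^2$ and $n=N^2$. Complex spaces are treated as real Euclidean spaces. We write $\langle\cdot,\cdot\rangle_n=\langle\cdot,\cdot\rangle/n$, and $\|\cdot\|_n$ and $\dist_n$ for the associated root-mean-square norm and distance. Fix a rectangle $B=\{0,\dots,b_1-1\}\times\{0,\dots,b_2-1\}$ with $b_1,b_2\le N$, and put $s=b_1b_2$. The patch of $x$ at pixel $k$ is $x_{[k]}=(x_{k+j})_{j\in B}\in\Cb^s$, so $\sum_k\|x_{[k]}\|^2=s\|x\|^2$. The entry of a patch $p$ at $0\in B$ is $p_0$. A function $r$ is $\lambda$-weakly convex if $r+\frac\lambda2\|\cdot\|^2$ is convex. Smooth means $C^\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s$ and may change from line to line.

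\section{Related work}\label{sec:related}

Shared networks with small domain-specific modules appear in visual recognition \cite{RBV} and in magnetic resonance imaging \cite{LWLZ}. The model of \cite{CDY} places such a module inside the learned regularizer of \cite{CLYZ}. The transfer ability of that model is supported in \cite{CDY} by experiments.

Limits of fixed features are well understood for feed-forward prediction. Warren's bound on sign patterns \cite{Warren} shows that most classes have no low-dimensional linear representation \cite{AFR,BES}. Related counting gives lower bounds in nonlinear approximation \cite{MR}. Approximate representations are treated in \cite{KMS}, and the capacity of a module shared between tasks in \cite{WZR,Khan}. In these works the features are evaluated at an input that the task head cannot alter. Our counting step follows \cite{AFR,BES}.

For learned regularizers, convex and weakly convex designs are developed in \cite{Mukherjee,GNU} and compared with nonconvex ones in \cite{Hertrich}. The estimators expressible by bi-level learning in a simple model are computed in \cite{BBWL}, and limits of convex regularization under random designs are studied in \cite{TYR}. These papers do not bound the width of a shared extractor.

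Our constructions borrow two devices. Storing a label in the offset of a quantization lattice is the watermarking method of Chen and Wornell \cite{CW}. Obtaining many monomials as products from two short lists goes back to Paterson and Stockmeyer \cite{PS}. Universality of a fixed system with few adjustable inputs is known for specially designed activations \cite{MP}, spin models \cite{KC} and prompted transformers \cite{PTB}.

\paragraph{Our contributions}
We know of no earlier channel bounds for \eqref{eq:lower}. The new step in the lower bound recovers values of a regularizer from the accuracy of its minimizers, with the sharp dependence on $\lambda$. The new step in the five-channel construction lets an adapter acting on the output of $g$ write a label into its input, without creating an inaccurate local minimizer.

\section{Model}\label{sec:model}

Let $A=P\mathcal F$, where $\mathcal F$ is the unitary discrete Fourier transform and the mask $P$ selects frequencies. Put $f(x;y)=\frac12\|Ax-y\|^2$.

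\begin{definition}[Extractors and adapters]
An \emph{extractor with $w$ channels} is a $C^1$ map $g:\Cb^\Omega\to(\Cb^w)^\Omega$ that commutes with cyclic shifts. An \emph{adapter} $h$ is a circular $3\times3$ convolution with a bias and any number of output channels. They define
\[
r(x)=\sum_{k\in\Omega}\|h(g(x))_k\|,\qquad \phi(x;y)=f(x;y)+r(x).
\]
As in \cite[(A3)]{CDY}, we consider only pairs for which $\phi(\cdot\,;y)$ is coercive for every $y$.
\end{definition}

Weak convexity follows from assumption (A2) of \cite{CDY}. Indeed, suppose $q_k=h(g(\cdot))_k$ depends on $S$ pixels and has an $L_q$-Lipschitz gradient. Then $\|q_k\|=\max_{\|v\|\le1}\langle v,q_k\rangle$ is $L_q$-weakly convex in those pixels, so $r$ is $SL_q$-weakly convex.

\paragraph{Domains}
We describe a domain by the regularizer that reconstructs it perfectly. Let $\Uc$ be the set of smooth $u:\Cb^s\to\Rb$ that vanish outside the unit ball and satisfy $\|\nabla^2u\|\le1/(2s)$. For $u\in\Uc$ define
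\[
R_u(x)=\tfrac12\|x\|^2+\sum_k u(x_{[k]}),\qquad \phi_u=f+R_u .
\]
Then
\begin{equation}\label{eq:hess}
\tfrac12\Id\preceq\nabla^2R_u\preceq\tfrac32\Id,\qquad \tfrac12\Id\preceq\nabla^2\phi_u\preceq\tfrac52\Id .
\end{equation}
The ground truth for the measurement $y$ in domain $u$ is the unique minimizer $x_u(y)$ of $\phi_u(\cdot\,;y)$.

The positive channel $1+\frac12|x_k|^2+u(x_{[k]})$ gives $r=R_u+n$. Hence each domain alone needs one channel, and $I$ domains can be served exactly with $I$ channels.

\paragraph{Masks}
The constructions hold for all masks. The lower bounds use the following assumption.

\begin{assumption}\label{ass:mask}
The integers $b_1,b_2$ divide $N$, and $A^*Ax=x$ for all $x$ in the space $E$ of images with periods $b_1$ and $b_2$ in the two coordinates.
\end{assumption}

For $s=1$ this holds whenever the zero frequency is sampled. Given the divisibility, it holds for $1\times b_2$ patches along the readout direction under every Cartesian mask containing the central line. For general patches it holds if the mask contains the lines at multiples of $N/b_1$.

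We identify $E$ with $\Cb^s$ through $x\mapsto x_{[0]}$, and take densities on $E$ in these coordinates. On $E$ we have $\|x\|_n=\|x_{[0]}\|/\sqrt s$. The orthogonal projection $\Pi$ onto $E$ averages over the shifts by multiples of the periods.

\paragraph{Error measures}
Let $z\in E$ be random with $z_{[0]}$ standard Gaussian, and let $\partial$ denote the Clarke subdifferential in $x$. Define
\begin{align*}
\Lc(g,h;u)&=\Eb\,\dist_n\big(x_u(Az),\ \argmin\phi(\cdot\,;Az)\big)^2,\\
\Sc(g,h;u)&=\sup\big\{\|x-x_u(y)\|_n^2:\ y\text{ arbitrary},\ \|x\|_n\le1,\ 0\in\partial\phi(x;y)\big\}.
\end{align*}
The average of $\Lc$ over the domains is the per-pixel population loss of the bi-level problem in \cite{CDY}, without its SSIM term. Ties between minimizers are resolved in the learner's favor. The quantity $\Sc$ measures what Clarke stationarity guarantees about a bounded reconstruction.

\section{Lower bounds}\label{sec:lower}

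Assumption \ref{ass:mask} is in force throughout this section. Different adapters have different minimizers, so they evaluate $g$ at different images. We first show that accuracy still determines the regularizers at common test images. We then count the patterns that $w$ channels can produce there.

\subsection{From accurate solutions to regularizer values}

Fix $g,h,u$ and put $\psi=(r-R_u)/n$. This function is invariant under shifts. Let $E_1=\{x\in E:\|x\|_n\le1\}$.

\begin{lemma}\label{lem:stationary}
If $\Sc(g,h;u)\le\epsilon^2$, then $|\psi(x')-\psi(x)|\le\frac52\epsilon\|x'-x\|_n$ for all $x,x'\in E_1$.
\end{lemma}

\begin{proof}
Lebourg's mean value theorem for locally Lipschitz functions \cite[Theorem 2.3.7]{Clarke} gives a point $\bar x$ between $x$ and $x'$ and a vector $v\in\partial r(\bar x)$ such that
\[
\psi(x')-\psi(x)=\langle v-\nabla R_u(\bar x),\,x'-x\rangle_n .
\]
The set $\partial r(\bar x)$ is convex and invariant under the shifts that fix $\bar x$. We may therefore replace $v$ by $\Pi v$ and assume $v\in E$.

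For $y=A(\bar x+v)$ we have $\nabla f(\bar x;y)=-v$. Thus $\bar x$ is Clarke stationary, and $\|\bar x-x_u(y)\|_n\le\epsilon$. By \eqref{eq:hess}, $\|\nabla R_u(\bar x)-v\|_n=\|\nabla\phi_u(\bar x;y)\|_n\le\frac52\epsilon$.
\end{proof}

Global minimizers require a different argument, since they need not be periodic and are accurate only on average.

\begin{lemma}\label{lem:global}
Let $X$ be a random point of $E$ with density at most $D_0$. Let $d\in E$ be fixed, and suppose $X,X+d\in E_1$. There are $c,C$, depending only on $s$ and $D_0$, with the following property. If $r$ is $\lambda$-weakly convex and $\Lc(g,h;u)\le\epsilon^2$ with $0<\epsilon\le c$, then with probability at least $9/10$,
\[
|\psi(X+d)-\psi(X)|\le C\big(\epsilon\|d\|_n+(1+\lambda)\epsilon^2\big).
\]
\end{lemma}

\begin{proof}
For $x\in E$ let $Z(x)=x+\nabla R_u(x)$. By shift invariance and \eqref{eq:hess}, $Z$ is a diffeomorphism of $E$ whose Jacobian is symmetric with eigenvalues in $[\frac32,\frac52]$. Moreover $\|Z(0)\|_n\le1$ and $x_u(AZ(x))=x$. Put
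\[
\Delta(x)=\dist_n\big(x,\ \argmin\phi(\cdot\,;AZ(x))\big).
\]
This function is lower semicontinuous. For fixed $d'\in E$ with $\|d'\|_n\le3$, the point $Z(X+d')$ has a bounded density on a bounded set. The Gaussian density is bounded below on that set, so
\begin{equation}\label{eq:moment}
\Eb\,\Delta(X+d')^2\le C\epsilon^2 .
\end{equation}

We first compare optimal values. For $z\in E$ let $V(z)=\frac1n\min\phi(\cdot\,;Az)$, and define $V_u$ likewise from $\phi_u$. Put $\gamma(x)=V(Z(x))-V_u(Z(x))$. Since $\phi-\phi_u=n\psi$, evaluating each objective at a minimizer of the other gives
\begin{equation}\label{eq:sandwich}
\psi(m)\le\gamma(x)\le\psi(x)\qquad\text{for all } m\in\argmin\phi(\cdot\,;AZ(x)).
\end{equation}

The function $V-\frac12\|\cdot\|_n^2$ is finite and concave on $E$, so $V$ is locally Lipschitz. Let $z(t)=Z(x+tv)$ with $v\in E$, and let $m$ be any minimizer for $Az(t)$. Then $V(z(t'))\le\frac1n\phi(m;Az(t'))$, with equality at $t'=t$. Hence $V(z(t))$ has derivative $\langle z(t)-m,\dot z(t)\rangle_n$ wherever it is differentiable. The same holds for $V_u$ with $x+tv$ in place of $m$. Subtracting and integrating, we obtain
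\begin{equation}\label{eq:gamma}
|\gamma(x+v)-\gamma(x)|\le\tfrac52\|v\|_n\int_0^1\Delta(x+tv)\,dt .
\end{equation}

Next we bound $\psi(x)$ from above by surrounding $x$ with minimizers. Let $d_1,\dots,d_{4s}$ be the vectors of an orthonormal basis of $(E,\|\cdot\|_n)$ multiplied by $\pm K\epsilon$. The constant $K$ is fixed below, and we take $c\le1/K$. Suppose that
\begin{equation}\label{eq:good}
\Delta(x+d_l)\le K\epsilon/\sqrt{2s}\qquad\text{for all } l .
\end{equation}
Let $m_l$ be a minimizer for $AZ(x+d_l)$ that is nearest to $x+d_l$. For each $v\in E$ with $\|v\|_n=1$, some $l$ satisfies $\langle v,d_l\rangle_n\ge K\epsilon/\sqrt{2s}$, and then $\langle v,\Pi m_l-x\rangle_n\ge0$. By separation, $x$ lies in the convex hull of the points $\Pi m_l$.

Consequently $x$ is a convex combination of shifts of the $m_l$ by multiples of the periods. Each of these shifts lies within $2K\epsilon$ of $x$. The function $\psi+\frac12(\lambda+\frac32)\|\cdot-x\|_n^2$ is convex. Jensen's inequality, shift invariance and \eqref{eq:sandwich} now give
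\begin{equation}\label{eq:jensen}
\gamma(x)\le\psi(x)\le\max_l\gamma(x+d_l)+(2\lambda+3)K^2\epsilon^2 .
\end{equation}

By \eqref{eq:moment} and Markov's inequality, we can fix $K$ so that \eqref{eq:good} holds at both $X$ and $X+d$ with probability at least $19/20$. By \eqref{eq:moment} and \eqref{eq:gamma}, the random variable
\[
|\gamma(X+d)-\gamma(X)|+\sum_{x\in\{X,X+d\}}\sum_l|\gamma(x+d_l)-\gamma(x)|
\]
has mean at most $C(\epsilon\|d\|_n+\epsilon^2)$. It exceeds twenty times this bound with probability at most $1/20$. Applying \eqref{eq:jensen} at $X$ and at $X+d$ completes the proof.
\end{proof}

\subsection{Counting and the main bound}

We use the following form of Warren's theorem \cite{Warren,GJ}. If $m\ge\nu$, then $m$ real polynomials of degree at most $D$ in $\nu$ variables have at most $(8eDm/\nu)^\nu$ sign patterns in $\{-,0,+\}^m$.

\begin{lemma}\label{lem:count}
There is a constant $K$, depending only on $s$, such that the following holds for $I\ge Kw$ and $J\ge K^2w^2$. Let $r_1,\dots,r_I$ come from one extractor with $w$ channels and $I$ adapters. For $x_j,x_j'\in E$ and $a_j\in\Rb$, define $M\in\{\pm1\}^{I\times J}$ by
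\[
M_{ij}=1\iff \big(r_i(x_j)-r_i(x_j')\big)/n>a_j .
\]
As all these data vary, at most $2^{IJ/10}$ matrices $M$ occur.
\end{lemma}

\begin{proof}
For $x\in E$ the array $g(x)$ is periodic, so it consists of $sw$ complex numbers. Let $v_k\in\Cb^{9w+1}$ list its entries on the $3\times3$ neighborhood of $k$, followed by a $1$. Then
\[
r_i(x)/n=\frac1s\sum_{k\in B}(v_k^*Q_iv_k)^{1/2},
\]
where $Q_i$ is a positive semidefinite Hermitian matrix determined by the $i$th adapter. Thus $M$ is a function of the $Q_i$, $g(x_j)$, $g(x_j')$ and $a_j$. The number of real variables is
\[
\nu=I(9w+1)^2+J(4sw+1)\le\Big(\frac{100}{K^2}+\frac{5s}{K}\Big)IJ .
\]

The condition $\sum_{l\le s}\sqrt{t_l}-\sum_{l>s}\sqrt{t_l}>sa$ on $(t,a)\in[0,\infty)^{2s}\times\Rb$ is semialgebraic by the Tarski--Seidenberg theorem. It is therefore decided by the signs of a finite list of polynomials that depends only on $s$. Substituting the cubic polynomials $v_k^*Q_iv_k$, we see that $M$ is decided by $CIJ$ polynomials of degree at most $C$. Warren's theorem bounds the number of matrices by $(CIJ/\nu)^\nu$. This is at most $2^{IJ/10}$ for large $K$, because $t\log(C/t)\to0$ as $t\to0$.
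\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass:mask} hold, and let $w\ge1$ and $I\ge Cw$. There are $u_1,\dots,u_I\in\Uc$ such that the following holds for every extractor $g$ with $w$ channels and all adapters $h_1,\dots,h_I$.
\begin{enumerate}
\item If the $I$ regularizers are $\lambda$-weakly convex, where $\lambda\ge0$, then
\[
\frac1I\sum_{i=1}^I\Lc(g,h_i;u_i)\ge\frac{c\,w^{-2/s}}{1+\lambda}.
\]
\item With no assumption on weak convexity, $\ \frac1I\sum_{i=1}^I\Sc(g,h_i;u_i)\ge c\,w^{-2/s}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=c_0w^{-1/s}$ with $c_0\le1/20$, and let $p^\circ=(\frac12,0,\dots,0)\in\Cb^s$. Take a maximal $5\delta$-separated set $p^1,\dots,p^J$ in the ball of radius $1/8$ about $p^\circ$. Comparing volumes gives $J\ge(40\delta)^{-2s}$. We fix $c_0$ so small that Lemma \ref{lem:count} applies.

A Hamming ball of radius $IJ/5$ in $\{\pm1\}^{I\times J}$ has at most $2^{3IJ/4}$ points, by the binary entropy bound. Hence there is a sign matrix $\sigma$ that differs from every matrix of Lemma \ref{lem:count} in more than $IJ/5$ entries. Fix a smooth function $\zeta$ on $\Cb^s$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. Define
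\[
u_i(p)=c_1\delta^2\sum_{j=1}^J\sigma_{ij}\,\zeta\big((p-p^j)/\delta\big).
\]
The summands have disjoint supports, so $u_i\in\Uc$ for a small constant $c_1$.

Let $X_j\in E$ have its patch at $0$ uniformly distributed in the ball of radius $\delta/2$ about $p^j$. Fix $d\in E$ with $\|d_{[0]}\|=2\delta$. The patch of $X_j+d$ at $0$ lies outside the supports of all the summands. For both $X_j$ and $X_j+d$, the patch at $0$ is within $1/4$ of $p^\circ$, so both images lie in $E_1$. Their patches at $k\in B\setminus\{0\}$ lie within $1/4$ of a nontrivial cyclic shift of $p^\circ$. Such a shift has distance $1/\sqrt2$ from $p^\circ$, so $u_i$ vanishes at these patches. With $a_j=\frac12(\|X_j\|_n^2-\|X_j+d\|_n^2)$ and $\psi_i=(r_i-R_{u_i})/n$, it follows that
\begin{equation}\label{eq:signal}
\frac{r_i(X_j)-r_i(X_j+d)}{n}-a_j=\frac{c_1\delta^2}{s}\,\sigma_{ij}+\psi_i(X_j)-\psi_i(X_j+d).
\end{equation}
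Let $M$ be the random matrix of Lemma \ref{lem:count} for the data $X_j$, $X_j+d$ and $a_j$.

For the first claim, put $\epsilon=c_2\delta/\sqrt{1+\lambda}$ and suppose the average of $\Lc$ is at most $\epsilon^2/10$. Then at least $9I/10$ indices satisfy $\Lc(g,h_i;u_i)\le\epsilon^2$. If $j$ is uniform in $\{1,\dots,J\}$, the density of $X_j$ is at most $C/(J\delta^{2s})\le C$. For each such index $i$, Lemma \ref{lem:global} gives
\[
|\psi_i(X_j)-\psi_i(X_j+d)|\le C(c_2+c_2^2)\delta^2
\]
with probability at least $9/10$. For small $c_2$, this and \eqref{eq:signal} imply $M_{ij}=\sigma_{ij}$. The expected number of disagreements between $M$ and $\sigma$ is then at most $IJ/5$, contrary to the choice of $\sigma$. This proves the first claim.

The second claim follows by the same argument with $\epsilon=c_2\delta$ and Lemma \ref{lem:stationary} in place of Lemma \ref{lem:global}.
\end{proof}

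The theorem allows $g$ to be trained on the domains $u_i$ themselves. In particular, whatever source data were used, every frozen extractor has a target domain on which no admissible adapter beats the stated bound.

\section{Constructions}\label{sec:constructions}

All adapters in this section are $1\times1$ convolutions. Every regularizer constructed exceeds $\frac12\|x\|^2$ minus a constant, so the objectives are coercive.

\subsection{Extractors that attain the lower bounds}

Resolving a potential at scale $\delta$ takes about $\delta^{-2s}$ Fourier modes. The norm in \eqref{eq:lower} can synthesize them from about $\delta^{-s}$ channels.

\begin{lemma}\label{lem:norm}
Let $0<\delta\le c$. There is a smooth map $G:\Cb^s\to\Cb^{w_1}$ with $w_1\le C\delta^{-s}$ such that each $u\in\Uc$ has a smooth approximation $\tau_u$ with the following properties.
\begin{enumerate}
\item $|u-\tau_u|\le C\delta^2$, $\ \|\nabla(u-\tau_u)\|\le C\delta$, and $\|\nabla^2\tau_u\|\le3/(4s)$.
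\item Let $\eta>0$. Let $\ell=(\ell_k)$ be a smooth extractor with one real channel, bounded together with its first two derivatives. Then some adapter applied to the channels $(G(x_{[k]}),\ell_k(x))$ gives
\[
r(x)=\mathrm{const}+\tfrac12\|x\|^2+\sum_k\big(\tau_u(x_{[k]})+\ell_k(x)\big)+\vartheta(x),
\]
where $\vartheta$ is smooth, and $\vartheta$ and its first two derivatives are bounded by $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu=\lceil\delta^{-1/2}\rceil$, and let $\tilde u$ be the $2\pi$-periodic extension of $u$ in the $2s$ real variables. A product of Jackson kernels \cite[Chapter 7]{DL} gives a nonnegative even trigonometric polynomial with degree at most $\nu^2$ in each variable, integral one, and second moment at most $C\nu^{-4}$. Let $\tilde\tau$ be its convolution with $\tilde u$. Then $\|\nabla^2\tilde\tau\|\le1/(2s)$, and Taylor's formula gives $|\tilde u-\tilde\tau|\le C\delta^2$ and $\|\nabla(\tilde u-\tilde\tau)\|\le C\delta$.

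Put $\tau_u=\chi\tilde\tau$, where $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. On the shell between these balls, $\tilde\tau$ and $\nabla\tilde\tau$ are $O(\delta)$. The first claim follows for small $\delta$.

Each frequency of $\tilde\tau$ can be written as $\nu\xi'-\xi$ with $\xi\in\{0,\dots,\nu-1\}^{2s}$ and $\xi'\in\{-\nu,\dots,\nu\}^{2s}$. Define
\[
\alpha(p)=\big(\nu^{-s}e^{\mathrm i\,\xi\cdot p}\big)_\xi,\qquad
\beta(p)=\big(\chi(p)e^{\mathrm i\,\nu\xi'\cdot p}\big)_{\xi'},\qquad
G=(1,\ |p_0|^2,\ \alpha,\ |p_0|^2\alpha,\ \beta).
\]
The map $G$ has at most $C\nu^{2s}\le C\delta^{-s}$ entries. Also $\|\alpha\|=1$, and $\tau_u=\re(\alpha^*\Gamma\beta)$ for a matrix $\Gamma$ depending on $u$.

For a constant $\kappa$, put $t=\kappa+\frac14|p_0|^2$ and let the adapter output
\[
q=\sqrt2\,\big(t+\ell_k,\ t\alpha+\Gamma\beta\big),\qquad p=x_{[k]} .
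\]
This is linear in the channels. Expanding the square gives $\|q\|^2=T^2+D$, where
\[
T=2t+\ell_k+\tau_u,\qquad D=2\ell_k^2+2\|\Gamma\beta\|^2-(\ell_k+\tau_u)^2\ge0 .
\]
The function $D$ does not depend on $\kappa$ and is bounded in $C^2$. For large $\kappa$ we have $T\ge\kappa$, $\nabla T=O(\sqrt T)$ and $\nabla^2T=O(1)$.

Consider $\sqrt{T^2+D}-T$ as a function of $(T,D)$ with $D$ bounded. Each of its partial derivatives of order at most two is $O(T^{-1-j})$, where $j$ is the number of differentiations in $T$. By the chain rule, $\|q\|-T$ and its first two derivatives tend to zero uniformly as $\kappa\to\infty$. Summing over $k$ proves the second claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $w\ge C$. The following statements hold simultaneously for all masks and all measurements $y$.
\begin{enumerate}
\item There is a smooth extractor with $w$ channels and receptive field $B$ such that, for every $u\in\Uc$, some adapter makes $r$ convex and makes every stationary point $x$ of $\phi(\cdot\,;y)$ satisfy $\|x-x_u(y)\|_n^2\le Cw^{-2/s}$.
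\item Let $\lambda\ge0$ and $u_1,\dots,u_I\in\Uc$, with $\log(2I)\le c\min\{w,n\}$. There are a smooth extractor with $w$ channels and $I$ adapters whose regularizers are $\lambda$-weakly convex, such that every global minimizer $x$ for the $i$th adapter satisfies
\[
\|x-x_{u_i}(y)\|_n^2\le\frac{C\,w^{-2/s}}{1+\lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\delta=Cw^{-1/s}$ so that Lemma \ref{lem:norm} applies with $w_1\le w/2$. Unused channels are set to zero.

For the first claim take $\ell=0$ and $\eta\le\min\{\delta,1/8\}$. Then $\nabla^2r\succeq\frac18\Id$ and $\|\nabla r-\nabla R_u\|_n\le C\delta$. At a stationary point, \eqref{eq:hess} gives $\|x-x_u(y)\|_n\le2\|\nabla\phi_u(x;y)\|_n\le C\delta$. The first claim is proved.

For the second claim, the extractor stores the remainders $v_i=u_i-\tau_{u_i}$, and a watermark in the image selects one of them.

\emph{Codes.} Choose a divisor $m$ of $N$ with $S:=m^2\ge C\log(2I)$. The choice $m=N$ is always available. Let $W=\{0,\dots,m-1\}^2$, and draw $I$ independent uniform patterns in $\{\pm1\}^W$. Consider their $IS$ cyclic shifts. By the bounded differences inequality, any two of these have inner product above $S/2$ with probability at most $e^{-S/32}$. A union bound gives patterns for which all $IS$ shifts are at mutual distance at least $\sqrt S$. Let $O_i$ be the set of shifts of the $i$th pattern. Random signs likewise give unit vectors $o_1,\dots,o_I$ in dimension at most $C\log(2I)$ with $\langle o_i,o_j\rangle\le\frac12$ for $i\ne j$.

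\emph{Channels.} Fix a smooth $\zeta_0:\Rb\to[0,1]$ with $\zeta_0(0)=1$ and $\zeta_0=0$ on $[1,\infty)$. For a spacing $a>0$, define
\[
Y_k(x)=\big(\cos(\pi\re x_{k+l}/a)\big)_{l\in W},\qquad
\chi_{j,k}(x)=\sum_{\xi\in O_j}\zeta_0\big(4\|Y_k(x)-\xi\|^2/S\big).
\]
For each $x$ and $k$, at most one pattern $\xi$ satisfies $\|Y_k(x)-\xi\|<\sqrt S/2$. The summands of all other patterns vanish together with their derivatives. Append to $G$ the channels $\sum_j\chi_{j,k}v_j(x_{[k]})$ and $\sum_j\chi_{j,k}o_j$. There are at most $w/2$ of them.

Let $\bar v=C\delta^2$ bound all $|v_j|$. The $i$th adapter applies Lemma \ref{lem:norm} with $u_i$ and with the following affine function of the new channels:
\[
\ell_{i,k}=\sum_j\chi_{j,k}\,v_j(x_{[k]})+4\bar v\Big(1-\sum_j\chi_{j,k}\langle o_i,o_j\rangle\Big).
\]
If $\chi_{i,k}>0$, then $\ell_{i,k}-v_i=(1-\chi_{i,k})(4\bar v-v_i)$. Otherwise $\ell_{i,k}\ge-\bar v+2\bar v$. Therefore
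\begin{equation}\label{eq:majorant}
\ell_{i,k}(x)\ge v_i(x_{[k]}),\quad\text{with equality if } \chi_{i,k}(x)=1 .
\end{equation}

\emph{Accuracy.} Let $x^*=x_{u_i}(y)$. By moving each pixel by at most $a$, we obtain an image $x'$ for which $(\cos(\pi\re x'_k/a))_k$ is the periodic extension of the $i$th pattern. Then $\chi_{i,k}(x')=1$ for all $k$. For a global minimizer $x$, \eqref{eq:majorant} and \eqref{eq:hess} give
\[
\phi_{u_i}(x;y)\le\phi_{u_i}(x';y)+2\eta\le\phi_{u_i}(x^*;y)+\tfrac54na^2+2\eta .
\]
Strong convexity yields $\|x-x^*\|_n^2\le6a^2$ once $\eta\le a^2/8$.

\emph{Curvature.} Differentiate along a direction $d$, and put $\mu_k^2=S^{-1}\sum_{l\in W}|d_{k+l}|^2$. Then $\sum_k\mu_k^2=\|d\|^2$. The first two derivatives of $4\|Y_k-\xi\|^2/S$ are bounded by $C\mu_k/a$ and $C\mu_k^2/a^2$, and so are those of $\chi_{j,k}$. The first claim of Lemma \ref{lem:norm} now gives
\[
\sum_k|\ell_{i,k}''|\le C\sum_k\Big(\frac{\delta\mu_k}{a}+\|d_{[k]}\|\Big)^2\le C\Big(1+\frac{\delta^2}{a^2}\Big)\|d\|^2 .
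\]
For $\eta\le1$, the regularizers are thus $C_1(1+\delta^2/a^2)$-weakly convex, where $C_1\ge1$ depends only on $s$. If $\lambda\ge2C_1$, take $a^2=2C_1\delta^2/\lambda$. If $\lambda<2C_1$, use the first claim instead. This proves the second claim.
\end{proof}

\subsection{Five channels without inaccurate local minimizers}

The preceding watermark controls only global minimizers. We now control all local minimizers. Each domain is assigned a square grid of lines in the complex plane, and its adapter confines every pixel to that grid. A pixel can travel along the lines while one of its two real coordinates keeps the label. The following lemma prevents pixels from being trapped off the lines.

\begin{lemma}\label{lem:saddle}
Let $\Sigma(t_1,t_2)=\sin^2t_1\sin^2t_2$. At every point, the smallest eigenvalue of $\nabla^2\Sigma$ is at most $-2\min\{\sin^2t_1,\sin^2t_2\}$.
\end{lemma}

\begin{proof}
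Put $S_l=\sin^2t_l$. By continuity and symmetry we may assume $0<S_2\le S_1<1$. For $d=(\tan t_1,-\tan t_2)$,
\[
d^\top\nabla^2\Sigma\,d=S_1S_2\big(2(1-\tan^2t_1)+2(1-\tan^2t_2)-8\big)=-2S_1S_2(2+\|d\|^2).
\]
Since $\|d\|^2\le2S_1/(1-S_1)$, we have $1+2/\|d\|^2\ge1/S_1$. The Rayleigh quotient is therefore at most $-2S_2$.
\end{proof}

\begin{theorem}\label{thm:five}
For every $\epsilon>0$ there is a smooth extractor with five real channels and receptive field $B$ that has the following property. For every $u\in\Uc$ there is an angle $\theta$ such that the adapter
\[
h_\theta=(1,\ \cos2\theta,\ \sin2\theta,\ \cos4\theta,\ \sin4\theta)
\]
gives a smooth coercive objective $\phi$. For every image size, mask and measurement $y$, each stationary point $x$ of $\phi(\cdot\,;y)$ satisfies at least one of the following:
\begin{enumerate}
\item $\|x-x_u(y)\|_n\le\epsilon$;
\item $\nabla^2\phi(x;y)$ has an eigenvalue at most $-1$.
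\end{enumerate}
In particular, every local minimizer is within $\epsilon$ of $x_u(y)$.
\end{theorem}

\begin{proof}
Let $a=\epsilon/48$. By the Arzel\`a--Ascoli theorem there are $u_1,\dots,u_I\in\Uc$ such that each $u\in\Uc$ satisfies $\sup\|\nabla u-\nabla u_i\|\le a/\sqrt s$ for some $i$. For that index,
\begin{equation}\label{eq:net}
\|\nabla\phi_u-\nabla\phi_{u_i}\|_n\le a\quad\text{everywhere}.
\end{equation}
Choose distinct angles $\theta_1,\dots,\theta_I\in(0,\pi/2)$. Choose a smooth $\pi$-periodic partition of unity $\chi_1,\dots,\chi_I$ on $\Rb$ with $\chi_j=1$ near $\theta_j$.

\emph{The extractor.} Let $\varphi$ be a smooth probability density supported in $(-1,1)$. For $0<\rho\le1$, let $\omega$ be the smooth $\pi$-periodic function with $\omega(0)=0$ and
\[
\omega''(t)=-1+\frac\pi\rho\sum_{m\in\Zb}\varphi\Big(\frac{t-m\pi}{\rho}\Big).
\]
It exists because the right side has mean zero. It satisfies $|\omega'|\le\pi$, $|\omega|\le\pi^2$ and $\omega''=O(1/\rho)$. Moreover $\omega''=-1$ at distance at least $\rho$ from $\pi\Zb$.

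For a patch $p$, write $p_0=a(t_1+\mathrm it_2)$ and put
\[
\hat u_j(p)=u_j(p)+\tfrac92a^2\big(\omega(t_1-\theta_j)+\omega(t_2-\theta_j)\big).
\]
For $j\ne l$, let $U_{jl}(p,\theta)$ be the affine function of $\cos2\theta$ that equals $\hat u_j(p)$ at $\theta_j$ and $\hat u_l(p)$ at $\theta_l$. Let $U_{jj}=\hat u_j$. Define
\begin{equation}\label{eq:Psi}
\Psi(p,\theta)=\kappa+\tfrac12|p_0|^2+\frac{a^2}{2\rho^2}\,\Sigma(t_1-\theta,t_2-\theta)+\sum_{j,l}\chi_j(t_1)\chi_l(t_2)\,U_{jl}(p,\theta),
\end{equation}
where $\kappa$ is large enough that $\Psi\ge1$.

The function $\Psi$ is a trigonometric polynomial of degree two in $2\theta$. Its five coefficients, evaluated at $p=x_{[k]}$, are the channels of the extractor. The adapter $h_\theta$ then gives $r(x)=\sum_k\Psi(x_{[k]},\theta)$. For $\theta=\theta_i$, the last sum in \eqref{eq:Psi} equals $\hat u_i(p)$ whenever $\chi_i(t_1)=1$ or $\chi_i(t_2)=1$.

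Fix $\theta=\theta_i$. We show that, for small $\rho$,
\begin{equation}\label{eq:implication}
\nabla^2\phi(x;y)\succ-\Id\quad\Longrightarrow\quad\|\nabla\phi(x;y)-\nabla\phi_{u_i}(x;y)\|_n\le23a .
\end{equation}
Assume the left side. For a pixel $k$, write $x_k=a(t_1+\mathrm it_2)$ and let $H_k\succ-\Id$ be the corresponding $2\times2$ diagonal block of the Hessian.

\emph{Every pixel is near a grid line.} Apart from the terms containing $\Sigma$, the Hessian of $\phi$ has norm at most $C_2/\rho$. The constant $C_2$ depends on the choices above, but not on $\rho$, $i$, $N$, $x$, $y$ or the mask. Only one $\Sigma$ term involves $x_k$. Lemma \ref{lem:saddle} gives
\[
-1<\frac{C_2}{\rho}-\frac1{\rho^2}\min_{l=1,2}\sin^2(t_l-\theta_i).
\]
Hence this minimum is at most $(C_2+1)\rho$. Fix $\rho$ so small that, for every $i$, this forces $\chi_i=1$ in a neighborhood of $t_1$ or of $t_2$. The conclusion holds at every pixel. Thus, in a neighborhood of $x$, the function $\phi-\phi_{u_i}-n\kappa$ is the sum over pixels of
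\begin{equation}\label{eq:extra}
\tfrac92a^2\big(\omega(t_1-\theta_i)+\omega(t_2-\theta_i)\big)+\frac{a^2}{2\rho^2}\,\Sigma(t_1-\theta_i,t_2-\theta_i).
\end{equation}

\emph{Every pixel is near a grid vertex.} By \eqref{eq:hess} and \eqref{eq:extra},
\[
H_k\preceq\tfrac52\Id+\tfrac92\,\mathrm{diag}\big(\omega''(t_1-\theta_i),\omega''(t_2-\theta_i)\big)+\frac1{2\rho^2}\nabla^2\Sigma(t_1-\theta_i,t_2-\theta_i).
\]
If neither $t_1$ nor $t_2$ is within $\rho$ of $\theta_i+\pi\Zb$, then Lemma \ref{lem:saddle} shows that $H_k$ has an eigenvalue at most $-2$. If only $t_2$ is, then the first diagonal entry of $H_k$ is at most $-2+\rho^{-2}\sin^2(t_2-\theta_i)\le-1$. The case of only $t_1$ is symmetric. All three cases contradict $H_k\succ-\Id$, so both coordinates are within $\rho$ of $\theta_i+\pi\Zb$.

\emph{The extra gradient is small.} At such a pixel, the derivatives of \eqref{eq:extra} in the real and imaginary parts of $x_k$ are each at most $\frac92\pi a+\rho a\le16a$ in absolute value. Since $16\sqrt2<23$, this proves \eqref{eq:implication}.

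Finally, given $u$, take $\theta=\theta_i$ with $i$ as in \eqref{eq:net}. If $x$ is stationary and $\nabla^2\phi(x;y)\succ-\Id$, then $\|\nabla\phi_u(x;y)\|_n\le24a$. By \eqref{eq:hess}, $\|x-x_u(y)\|_n\le48a=\epsilon$.
\end{proof}

\subsection{Discussion}

\paragraph{The curvature and the saddles are necessary}
Apply Theorem \ref{thm:lower} with $w=5$. Any extractor with the property in Theorem \ref{thm:five} needs $1+\lambda\ge c\epsilon^{-2}$ for some domain. Under Assumption \ref{ass:mask}, it also has, for some domain and measurement, a stationary point whose error is bounded below independently of $\epsilon$.

\paragraph{Realization by a network}
Networks with one hidden layer and a smooth nonpolynomial activation are dense in $C^2$ on compact sets \cite[Theorem 4.1]{Pinkus}. Fix a bounded open range of pixel values, and replace the five channels by a sufficiently close approximation of this kind. This gives a two-layer convolutional network. At a local minimizer of the new objective with pixels in that range, the original objective has a small gradient and a Hessian above $-\Id$. By \eqref{eq:implication}, every such local minimizer is $2\epsilon$-accurate.

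\paragraph{Current limitations}
The lower bounds are worst-case statements. They use periodic complex images, circular convolutions and linear adapters, and they do not predict the error on a particular clinical data set. The dependence of the constants on $s$ is not tracked. The rate $w^{-2/s}/(1+\lambda)$ is shown to be attained only when $\log(2I)\le c\min\{w,n\}$, by an extractor whose receptive field includes the window $W$. The constructions economize on output channels and not on hidden size: the five-channel extractor stores a fine net of the whole class $\Uc$. Their features grow quadratically, like $R_u$, so their derivatives are bounded only on bounded sets. Finally, we do not prove that the solver of \cite{CDY} avoids the strict saddles in Theorem \ref{thm:five}.

\section{Conclusions}\label{sec:conclusions}

We determined the worst-case accuracy of a frozen $w$-channel extractor with linear adapters, for smooth strongly convex patch domains and masks satisfying Assumption \ref{ass:mask}. Once there are $Cw$ domains, a guarantee based only on Clarke stationarity cannot beat squared error of order $w^{-2/s}$. A fixed Fourier extractor already attains that order. For global minimizers, and in the stated range of $I$, weak convexity with modulus $\lambda$ improves the order by exactly the factor $1+\lambda$. Without a bound on $\lambda$, five channels give any accuracy at all local minimizers. In this model, a narrow extractor can therefore be certified as universal only by a guarantee stronger than first-order stationarity, and second-order stationarity is enough.

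\begin{thebibliography}{99}
\bibitem{AFR} N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.
\bibitem{BES} S.~Ben-David, N.~Eiron, and H.~U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{J. Mach. Learn. Res.}, 3, 2002.
\bibitem{BBWL} C.~Brauer, N.~Breustedt, T.~de~Wolff, and D.~A. Lorenz. Learning variational models with unrolling and bilevel optimization. arXiv:2209.12651, 2022.
\bibitem{CW} B.~Chen and G.~W. Wornell. Quantization index modulation: a class of provably good methods for digital watermarking and information embedding. \emph{IEEE Trans. Inform. Theory}, 47, 2001.
\bibitem{CDY} Y.~Chen, C.~Ding, and X.~Ye. Transferable optimization network for cross-domain image reconstruction. arXiv:2603.07831, 2026.
\bibitem{CLYZ} Y.~Chen, H.~Liu, X.~Ye, and Q.~Zhang. Learnable descent algorithm for nonsmooth nonconvex image reconstruction. \emph{SIAM J. Imaging Sci.}, 14, 2021.
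\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{GNU} A.~Goujon, S.~Neumayer, and M.~Unser. Learning weakly convex regularizers for convergent image-reconstruction algorithms. arXiv:2308.10542, 2023.
\bibitem{Hertrich} J.~Hertrich et al. Learning regularization functionals for inverse problems: a comparative study. arXiv:2510.01755, 2025.
\bibitem{KMS} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.
\bibitem{Khan} A.~Khan. Capacity and redundancy trade-offs in multi-task learning. arXiv:2607.16554, 2026.
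\bibitem{KC} T.~Kohler and T.~Cubitt. Translationally invariant universal classical Hamiltonians. \emph{J. Stat. Phys.}, 176, 2019.
\bibitem{LWLZ} X.~Liu, J.~Wang, F.~Liu, and S.~K. Zhou. Universal undersampled MRI reconstruction. In \emph{MICCAI}, 2021.
\bibitem{MP} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25, 1999.
\bibitem{MR} V.~Maiorov and J.~Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. \emph{Constr. Approx.}, 15, 1999.
\bibitem{Mukherjee} S.~Mukherjee, S.~Dittmer, Z.~Shumaylov, S.~Lunz, O.~\"Oktem, and C.-B. Sch\"onlieb. Learned convex regularizers for inverse problems. arXiv:2008.02839, 2020.
\bibitem{PS} M.~S. Paterson and L.~J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.}, 2, 1973.
\bibitem{PTB} A.~Petrov, P.~H.~S. Torr, and A.~Bibi. Prompting a pretrained transformer can be a universal approximator. In \emph{ICML}, 2024.
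\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8, 1999.
\bibitem{RBV} S.-A. Rebuffi, H.~Bilen, and A.~Vedaldi. Learning multiple visual domains with residual adapters. In \emph{NeurIPS}, 2017.
\bibitem{TYR} B.~Tan, A.~Yang, and C.~Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem{WZR} S.~Wu, H.~R. Zhang, and C.~R\'e. Understanding and improving information transfer in multi-task learning. In \emph{ICLR}, 2020.
\end{thebibliography}

\end{document}
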